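# THE EXACT COST OF NONIDENTICAL DATA IN LEARNING GRADIENT DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradients of a regression function span the directions that matter for prediction. We determine, up to constant factors, how well this span can be learned from $T$ independent observations whose input distributions are arbitrary, except that their average has a density bounded below on a cube. For a span of dimension $k$ and smoothness $\beta>1$, the minimax error is $T^{-1/2}$ if $k\le2\beta$, and
$$T^{-(\beta(k+1)+k)/(k(k+3))}\qquad\text{if }k>2\beta .$$
The second rate is polynomially faster than the known rate for deterministic designs, and polynomially slower than what identical sampling from the average distribution allows. It comes from an isoperimetric inequality that forces close pairs of inputs. We also find the exact rate for the noise variance, and show that both exponents persist for dependent inputs.

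2020 *Mathematics subject classification*: primary 62G08; secondary 62C20, 68T05.

*Keywords and phrases*: gradient learning, nonidentical data, variable selection, minimax rate, isoperimetry.

## 1. Introduction

A response observed together with many variables often depends on only a few combinations of them. The gradient of the regression function identifies these combinations. Mukherjee and Zhou [10] proposed learning it in order to select variables and to measure how they covary. Both tasks concern the matrix of inner products of the partial derivatives. Its nonzero rows are the relevant variables, and its range is the span of the gradients.

The span can be estimated much more accurately than the gradient itself. Suppose that it has dimension $k$ and that there are $T$ observations. Building on Hristache et al. [9], Dalalyan et al. [4] obtained the error $T^{-2/\max\{4,k\}}$, up to logarithms, for twice differentiable functions and regular deterministic designs. Yuan et al. [13] obtained $T^{-1/2}$ for every $k$ from independent and identically distributed (i.i.d.) data with a suitable known input density.

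When that density is unknown and rough, random inputs have an advantage over a grid, because some of them fall very close together [11]. This is best understood for the noise variance. With smoothness $\beta>1$ in dimension $n>4\beta$, its minimax exponent is $2\beta/n$ on a grid [2], whereas Aronow and Lopatto [1] recently showed that it is $2(\beta+1)/(n+4)$ for i.i.d. inputs.

Dong [6] raised the problem of learning gradients when every observation has its own distribution. Following Smale and Zhou [12], that work assumes that the distributions converge exponentially fast, so that almost all observations are nearly identically distributed. Here we assume only that the *average* distribution covers a cube, and we ask what the lack of identity costs. One might expect no cost, since the variance of a sum is never larger than under i.i.d. sampling from the average distribution.

We show that there is a cost exactly when $k>2\beta$, and we determine it. Among $T$ i.i.d. points in dimension $d$, about $T\tau^d$ pairs are closer than $\tau$ times the typical spacing. If one point is drawn from each cell of a partition, close pairs occur only across cell boundaries, and their number falls to $T\tau^{d+1}$. We prove that no sampling scheme with coverage gives fewer, and that no estimator can make up for the missing pairs. For $\beta=2$ and $k=6$, for example, the exact exponent is $10/27$. The bound of [4] has exponent $1/3$, and identical data allow $3/8$.

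Several tools come from Aronow and Lopatto [1]: the corrected pair difference (they report a similar construction by Dobriban), moment matching through interpolating polynomials measured in a product norm, the removal of logarithms by three-point interpolation, and a three-valued response law. Iterative refinement of the span goes back to [9]. The new ingredients are the isoperimetric count and a prior on nonidentical distributions which shows that this count governs the risk.

Section 2 sets out the models and the estimators. Section 3 proves the count and the matching upper and lower bounds.

## 2. Notation and definitions

We observe $(x_t,y_t)\in\mathbb R^n\times[-1,1]$ for $1\le t\le T$. Given all the inputs, the $y_t$ are independent with means $f(x_t)$. Fix $\beta>1$ and assume that $\|f\|_{C^\beta(\mathbb R^n)}\le L$, where $C^\beta$ means $C^{\beta-1,1}$ for integer $\beta$. Put $\beta'=\min\{\beta-1,1\}$ and $X=[-1,1]^n$.

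Let $\rho_t$ be the conditional law of $x_t$ given the earlier inputs. For independent inputs it is the marginal law.

**Definition 2.1.** The data *cover* $X$ if, for a fixed $c_0>0$,
$$\frac1T\sum_{t=1}^T\rho_t(E)\ge c_0\operatorname{vol}(E)\quad\text{for all Borel }E\subset X. \tag{2.1}$$
They are *asymptotically identical* if the inputs are independent and $\rho_t$ converges exponentially fast in the dual of a Hölder space $C^s$, $0<s\le1$, to a law that dominates $c_0\operatorname{vol}$ on $X$. This is the mode of convergence in [6, 12].

We study two problems.

* **Gradient span.** Here $f=f\circ\Pi_f$ for an unknown orthogonal projection $\Pi_f$ of known rank $1\le k<n$, and
$$\Gamma_f:=2^{-n}\int_X\nabla f\,\nabla f^{\top}dx\succeq\lambda\Pi_f$$
for a fixed $\lambda>0$. The loss is the operator norm $\|\widehat\Pi-\Pi_f\|$.
* **Noise variance.** Here $f$ has no further structure, all the $y_t$ have the same conditional variance $\sigma^2$, and the loss is $|\widehat\sigma^2-\sigma^2|$.

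The rates will be
$$\delta_T(\kappa)=T^{-\min\left\{\frac12,\ \frac{\beta\kappa+k}{k(\kappa+2)}\right\}},\qquad \varepsilon_T(\kappa)=T^{-\min\left\{\frac12,\ \frac{2(\beta\kappa+n)}{n(\kappa+4)}\right\}}.$$
Constants $c,C>0$ depend only on the fixed model parameters, and $T$ is sufficiently large.

**Definition 2.2.** A *block* of dimension $d$ and fineness $m$ is a family of disjoint sets called *bins*. It has $q$ *anchor bins* and $2m^d$ *pair bins*, the latter indexed by $(a,i)\in\{1,\dots,m\}^d\times\{0,1\}$. The bins $(a,0)$ and $(a',1)$ form an *edge* if $\|a-a'\|_\infty\le1$. A block is *good* if every anchor bin, and both ends of some edge, contain an input.

We take $q$ to be the dimension of the space of polynomials of degree less than $\beta$ on $\mathbb R^d$. Fix small disjoint cubes $A_1,\dots,A_q\subset(1/2,1)^d$ around a unisolvent set, so that any choice of one node in each gives Lagrange polynomials with uniformly bounded coefficients. Divide $[0,1/2)^d$ into $m^d$ equal cubes $B_a$. We keep these names after scaling and translating the unit cube to a cube of side $H$.

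Take nodes $z_j\in A_j$, with Lagrange polynomials $l_j$, and points $z_-\in B_a$, $z_+\in B_{a'}$ with $\|a-a'\|_\infty\le1$. Define weights
$$\alpha_\pm=\pm1,\qquad \alpha_j=l_j(z_-)-l_j(z_+)=O(1/m).$$
They annihilate polynomials of degree less than $\beta$. The Taylor remainder of $g\in C^\beta$ on the cube is $O(H^\beta)$, and its gradient is $O(H^{\beta-1})$. Hence, summing over all $q+2$ points,
$$\Big|\sum_i\alpha_i\,g(z_i)\Big|\le C\|g\|_{C^\beta}\,H^\beta/m. \tag{2.2}$$
In every good block we select such $q+2$ observations by a rule that ignores their responses, and we put $\bar y=\sum_i\alpha_iy_i$.

**Definition 2.3.** For the variance, take $d=n$ and $M\asymp H^{-n}$ disjoint cubes of side $H$ in $X$. The anchor bins are the $A_j$, and the pair bins are the two halves of each $B_a$. Let $\widehat\sigma^2$ be the mean of $\bar y^2/\sum_i\alpha_i^2$ over the good blocks, clipped to $[0,1]$.

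**Definition 2.4.** For the span, assign the observations independently and uniformly to folds $0,\dots,R$. Put $h=T^{-1/(8n)}$. Average the responses of fold $0$ over a grid of cubes of side $\asymp h^2$, and take difference quotients of step $h$ within $X$. Call the result $\widehat{\nabla f}$. The initial span is the leading $k$-dimensional eigenspace of $\int_X\widehat{\nabla f}\,\widehat{\nabla f}{}^{\top}$. Each further fold updates it as follows.

1. Choose an orthogonal matrix whose first $k$ columns span the current estimate. Round it to $O=(O_1,O_2)$ in a fixed $T^{-1}$-net of the orthogonal group, of size at most $CT^{n^2}$.
2. Divide $X$ into $J$ cubes of side $6r$ with centres $o_j$, where $r$ is a small constant. In cube $j$, write $x=o_j+O_1z+O_2w$.
3. For each $j\le J$ and $i\le n-k$, take a family of $M\asymp H^{-k}$ cubes of side $H$ in $\{|z|\le r\}$, all disjoint for a given $j$. Put $W=\{|w|\le r^2\}$. Each cube gives a block of dimension $k$, with anchor bins $A_l\times W$ and pair bins $B_a\times W$ and $B_a\times(re_i+W)$.
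4. Let $N$ be the least number of good blocks in any family, and keep $N$ from each. For each kept block, compute $\bar y$, $\bar w=\sum_l\alpha_lw_l$, and $v=O_1^\top\widehat{\nabla f}$, evaluated at the centre of its cube with $w=0$.
5. Let $\widehat\Theta$ minimize $\sum(\bar y-\bar w^\top\Theta v)^2$ over $(n-k)\times k$ matrices. The new estimate is the range of $O_1+O_2\widehat\Theta$.

The output $\widehat\Pi$ is the projection onto the last estimate. Either procedure returns a fixed default if one of its steps is undefined.

## 3. Main results

Our first result says that coverage alone forces close pairs.

**Theorem 3.1.** *Consider $M$ disjoint blocks of dimension $d$ and fineness $m$, of which $N$ are good. Let $K\ge2$ and $\mu=Km^{-d}$. Let $\mathcal C$ be the event that $\sum_t\rho_t(b)$ is at least $K$ for every anchor bin $b$ and at least $\mu$ for every pair bin $b$. The following hold with $c=c(d,q)>0$.*

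(a) *If the inputs are independent, $K=2+\log(2q)$ and $\mathcal C$ holds, then*
$$\mathbb P\{N<cMm^{-d-1}\}\le\exp(-cMm^{-d-1}).$$

(b) *If, in addition, at least half of the indices satisfy $\rho_t(b)\ge2\mu/T$ for all pair bins, then $d+1$ can be replaced by $d$ in* (a).

(c) *For arbitrary inputs,*
$$\mathbb P\big(\mathcal C\cap\{N<cMm^{-d-1}\}\big)\le(q+1)Me^{-K}+\exp(-cMm^{-d-2}).$$

**Proof.** We begin with a deterministic inequality. Suppose that numbers $p_t(b)\ge0$, indexed by the pair bins of one block, satisfy $\sum_tp_t(b)=\mu$ and $\sum_bp_t(b)\le1$. We claim that
$$\mathcal D:=\sum_{\text{edges }bb'}\Big(\mu^2-\sum_tp_t(b)p_t(b')\Big)\ge c\mu^2m^{d-1}=cK^2m^{-d-1}. \tag{3.1}$$

Put $D(b,b')=1-\mu^{-2}\sum_tp_t(b)p_t(b')$. This is the probability that independent indices drawn from $p_\cdot(b)/\mu$ and $p_\cdot(b')/\mu$ differ. Therefore $D$ satisfies the triangle inequality. Moreover,
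$$\sum_{a,a'}D\big((a,0),(a',0)\big)=m^{2d}-\mu^{-2}\sum_t\Big(\sum_ap_t(a,0)\Big)^2\ge m^{2d}-\frac{m^d}{\mu}\ge\frac{m^{2d}}2 .$$
We now use canonical paths, as in [5]. Go from $(a,0)$ to $(a,1)$ and back, and then move to $(a',0)$ one coordinate at a time. Each unit step from $a''$ to $a'''$ is made through $(a'',0),(a'',1),(a''',0)$. These paths use each edge at most $Cm^{d+1}$ times in total. The triangle inequality gives $m^{2d}/2\le Cm^{d+1}\mu^{-2}\mathcal D$, which is (3.1).

For (a), put $p_t(b)=\mu\rho_t(b)/\sum_s\rho_s(b)$. If $x_t$ falls in a pair bin $b$, *accept* it with probability $p_t(b)/\rho_t(b)$. In a given block, let $Z$ count the pairs of accepted inputs that occupy the two ends of an edge. Then $\mathbb EZ=\mathcal D$.

Condition on two given indices being accepted at the ends of a given edge. The other inputs are unaffected. Thus the conditional mean of $Z$ is at most $1+2\cdot3^d\mu+3^dm^d\mu^2\le C$, and each anchor bin is empty with conditional probability at most $e^{2-K}=1/(2q)$. It follows that
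$$\mathbb EZ^2\le C\mathcal D,\qquad \mathbb E[Z\,\mathbf 1_{\rm good}]\ge\mathcal D/2 .$$
By the Cauchy–Schwarz inequality, the block is good with probability at least $c\mathcal D$.

Occupancy numbers of independent, not necessarily identically distributed, points are negatively associated. So are increasing functions of disjoint sets of these numbers, and Chernoff bounds apply to them [7]. This proves (a).

For (b), use the same argument with $p_t(b)=\mu/T'$ on the $T'\ge T/2$ specified indices and $p_t(b)=0$ elsewhere. Then $\mathcal D\ge\mu^2m^d/2$.

For (c), accept inputs using the predictable numbers
$$p_t(b)=\min\Big\{\rho_t(b),\ \mu-\sum_{s<t}p_s(b)\Big\}.$$
Let $\xi_t(b)$ indicate acceptance in $b$ at time $t$, and put
$$S_t(b)=\sum_{s\le t}\xi_s(b),\qquad U_t(b)=S_t(b)+\mu-\sum_{s\le t}p_s(b).$$
Since $\xi_t(b)\xi_t(b')=0$ for $b\neq b'$, summing increments over the edges of all blocks gives
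$$\sum_{bb'}U_T(b)U_T(b')=\sum_{bb'}\Big(\mu^2-\sum_tp_t(b)p_t(b')\Big)+\sum_t\sum_b\big(\xi_t(b)-p_t(b)\big)\phi_t(b), \tag{3.2}$$
where $\phi_t(b)=\sum_{b'\sim b}(U_{t-1}(b')-p_t(b'))$ is predictable. On $\mathcal C$ we have $U_T=S_T$, and (3.1) bounds the first sum on the right below by $cMK^2m^{-d-1}$.

The usual exponential supermartingales show that a given anchor bin is empty on $\mathcal C$ with probability at most $e^{-K}$. They give the same bound for the probability that a given block has more than $6K$ accepted inputs.

Stop the martingale in (3.2) when some block first exceeds this number. Until then,
$$0\le\phi_t(b)\le\sum_{b'\sim b}\big(\mu+S_{t-1}(b')\big)\le CK.$$
The increments are thus bounded by $CK$, and the predictable variation is at most
$$CK\sum_{t,b}p_t(b)\phi_t(b)\le CK^2\mu M .$$
Freedman's inequality [8] bounds the probability of a one-sided deviation $u$ by $\exp\{-u^2/2(V+Bu)\}$ when the increments are bounded by $B$ and the variation by $V$. So, outside the stated exceptional probability, the left side of (3.2) is at least $cMK^2m^{-d-1}$. Only good blocks contribute to it, and each contributes at most $36K^2$. □

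This count gives the following learning rates.

**Theorem 3.2.** *The parameters in Definitions 2.3 and 2.4 can be chosen so that the following bounds hold uniformly.*

(a) *For independent inputs that cover $X$,*
$$\mathbb E\|\widehat\Pi-\Pi_f\|\le C\delta_T(k+1),\qquad \mathbb E|\widehat\sigma^2-\sigma^2|\le C\varepsilon_T(n+1).$$

(b) *For asymptotically identical data, the bounds improve to $C\delta_T(k)$ and $C\varepsilon_T(n)$.*

(c) *For arbitrarily dependent inputs, the bounds in* (a) *hold after multiplying by $\sqrt{\log T}$ and adding the probability that* (2.1) *fails.*

Part (b) is included for comparison. For i.i.d. inputs with a bounded density, its variance bound is that of [1].

**Proof.** Let $(d,\iota)=(k,1)$ for the span and $(d,\iota)=(n,2)$ for the variance. Let $\kappa=d$ in (b), and $\kappa=d+1$ otherwise. Take $K=2+\log(2q)$ in (a) and (b), and $K=(n^2+3)\log T$ in (c). Put
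$$H=(C_1K/T)^{1/d},\qquad m=\big\lceil T^{(1-2\iota\beta/d)/(\kappa+2\iota)}\big\rceil,\qquad \gamma=\frac{\beta'}{8n},\qquad R=\Big\lceil\frac1{\gamma\beta'}\Big\rceil .$$
The constant $C_1$ is chosen after $r$.

Restricting to a fold divides the probability of each bin by $R+1$. For large $C_1$, condition (2.1) therefore implies the event $\mathcal C$ of Theorem 3.1.

In case (b), each bin $b$ is convex and contains a ball of radius $T^{-2}$. There is thus a $CT^2$-Lipschitz function between $0$ and $\mathbf 1_b$ with integral at least $\operatorname{vol}(b)/2$. Exponential convergence gives $\rho_t(b)\ge c_0\operatorname{vol}(b)/4$ for $t\ge T/2$, so Theorem 3.1(b) applies. The same bound holds for the cubes used with fold $0$.

A union bound over the folds, the families and the whole net now gives
$$N\ge N_0:=cTm^{-\kappa}/K$$
for all of them at once. The exceptional probability is $O(1/T)$, apart from failure of (2.1). By the Chernoff bound, in its supermartingale form for (c), we may also assume that each cube used with fold $0$ contains at least $cT^{3/4}$ inputs of that fold. From now on we condition on such inputs and folds.

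For the variance, (2.2) shows that each $\bar y^2/\sum_i\alpha_i^2$ has mean $\sigma^2+O(H^{2\beta}/m^2)$. These terms are bounded and independent. Hence
$$\mathbb E|\widehat\sigma^2-\sigma^2|\le C\big(H^{2\beta}/m^2+N_0^{-1/2}\big). \tag{3.3}$$

For the span, Hoeffding's inequality shows that the local averages from fold $0$ are within $Ch^2$ of $f$ with probability $1-O(1/T)$. Then $\sup_X|\widehat{\nabla f}-\nabla f|\le CT^{-\gamma}$. Since $\Gamma_f$ has a spectral gap $\lambda$, the initial span has error at most $CT^{-\gamma}$.

Consider one update, condition on the earlier folds, and suppose that $\Delta=\|O_1O_1^\top-\Pi_f\|\le CT^{-\gamma}$. The true span is the range of $O_1+O_2\Theta$ for some $\Theta$ with $\|\Theta\|\le2\Delta$. Every gradient lies in it, so $O_2^\top\nabla f=\Theta O_1^\top\nabla f$. In the coordinates $(z,w)$, this gives
$$f(z,w)=f(z,0)+w^\top\Theta O_1^\top\int_0^1\nabla f(z,sw)\,ds .$$
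The gradient depends only on $\Pi_fx$, which varies by $O(H+\Delta)$ as $z$ ranges over the cube of a block and $|w|\le2r$. Applying (2.2) to $f(\cdot,0)$, we obtain
$$\mathbb E\bar y=\bar w^\top\Theta v+O\big(H^\beta/m+\Delta T^{-\gamma\beta'}\big). \tag{3.4}$$

In family $(j,i)$ we have $\bar w=re_i+O(r^2)$. Also $v=O_1^\top\nabla f(x)+O(r^{\beta'}+T^{-\gamma})$ for every $x$ in cube $j$. For any matrix $\Xi$ of Frobenius norm one, Minkowski's inequality gives
$$\Big(\frac1{JN}\sum(\bar w^\top\Xi v)^2\Big)^{1/2}\ge r\Big(\sqrt{\lambda(1-\Delta^2)}-C(r^{\beta'}+T^{-\gamma})\Big).$$
We fix $r$ so small that this is at least $r\sqrt\lambda/2$.

The least-squares problem is therefore uniformly well conditioned, and its errors $\bar y-\mathbb E\bar y$ are bounded and independent. The new span is within $\|\widehat\Theta-\Theta\|$ of the true one. Allowing for rounding, its error satisfies
$$\Delta_{\rm new}\le C\big(T^{-\gamma\beta'}\Delta+H^\beta/m+T^{-1}+\Upsilon\big),$$
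where $\mathbb E\Upsilon^2\le C/N_0$, and $\Upsilon\le C\sqrt{\log T/N_0}$ with probability $1-O(1/T)$. Since $N_0\ge cT^{2/(k+3)}/K$, the hypothesis on $\Delta$ is preserved. After $R$ updates,
$$\mathbb E\|\widehat\Pi-\Pi_f\|\le C\big(H^\beta/m+N_0^{-1/2}\big). \tag{3.5}$$
Substituting $H$ and $m$ in (3.3) and (3.5) proves all three parts. □

To show that Theorem 3.2(a) cannot be improved, we need two auxiliary results. For a function $F$ of several inputs, let $\|F\|_*$ be the infimum of the total variations of signed measures $\mathsf m$ such that
$$F=\int\prod_su_{s,\omega}(x_s)\,d\mathsf m(\omega),\qquad |u_{s,\omega}|\le1,$$
with real, jointly measurable factors. This norm is submultiplicative and dominates the supremum norm.

Let $d\ge2$, and let $\Lambda$ be the lattice $A_d^*$, scaled so that its Voronoi cells $Q_s$ have volume one. Its Delaunay cells are simplices [3]. In other words, lattice points whose closed Voronoi cells share a point are affinely independent.

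**Lemma 3.3.** *Fix a finite set $\mathcal N\subset\Lambda$ and $t\in\mathcal N$. Let $\xi_s$, $s\in\mathcal N$, be independent and uniform on $Q_s$. For $0<\tau\le1$, there is a polynomial $\mathcal L$ of degree less than $|\mathcal N|$, whose coefficients are functions of $(\xi_s)$ with $\|\cdot\|_*\le C/\tau$, such that*
$$\mathcal L(\xi_s)=0\ \ (s\ne t),\qquad 0\le\mathcal L(\xi_t)\le1,\qquad \mathbb P\{\mathcal L(\xi_t)\ne1\}\le C\tau^{d+1}.$$

**Proof.** We may assume that $t=0$ and $\ell=|\mathcal N|-1\ge1$. Put $a_s=\xi_0-\xi_s$, and let $R_0$ bound all possible $|a_s|$. Choose a smooth $\vartheta\ge0$, supported in $\{R_0/2\le|a|\le2R_0\}$, with
$$\sum_{r\in\{1,1/2,1/4,\dots\}}\vartheta(a/r)=1\quad\text{for }0<|a|\le R_0 .$$
For a vector $\mathbf r=(r_s)_{s\ne0}$ of such scales, put $\vartheta_{\mathbf r}=\prod_s\vartheta(a_s/r_s)$ and $\pi=\prod_sr_s$. We first show that
$$\mathbb P\{\vartheta_{\mathbf r}\neq0\}\le C\pi^{d+1}. \tag{3.6}$$

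On this event, $\xi_0$ is within $2R_0r_s$ of $Q_s$, and hence of the bisector of $0$ and $s$. By compactness, the cells with $r_s$ below a suitable constant must share a point with $Q_0$. Their bisectors then have linearly independent normals. This confines $\xi_0$ to a set of volume at most $C\pi$. Given $\xi_0$, the remaining points contribute a factor $C\pi^d$, which proves (3.6).

For each $\mathbf r$, number the points so that $r_1\le\dots\le r_\ell$. Set $r_2=1$ if $\ell=1$. The affine function
$$\varphi_i(u)=1+\langle u-\xi_0,a_i\rangle/|a_i|^2$$
is one at $\xi_0$ and zero at $\xi_i$. If $\ell\geq2$, let $\mathsf A$ have columns $a_1/r_1$ and $a_2/r_2$, and put $\mathsf g=\det\mathsf A^\top\mathsf A$. When $\mathsf g>0$, the function
$$\varphi_{12}(u)=1+\big\langle u-\xi_0,\ \mathsf A(\mathsf A^\top\mathsf A)^{-1}(r_1^{-1},r_2^{-1})^\top\big\rangle$$
is one at $\xi_0$ and zero at both $\xi_1$ and $\xi_2$.

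Put $\eta=1/(2d\ell+4)$ and $\eta'=\eta/(4d+4)$. Let $\chi$ be smooth and nondecreasing, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Define $\mathcal L=\sum_{\mathbf r}\mathcal L_{\mathbf r}$, where
$$\mathcal L_{\mathbf r}=\begin{cases}\vartheta_{\mathbf r}\prod_i\varphi_i,&\pi\ge\tau r_2^{-\eta'},\\[2pt] \vartheta_{\mathbf r}\,\chi(\mathsf g/r_2^\eta)\,\varphi_{12}\prod_{i\ge3}\varphi_i,&\tau r_2^{\eta'}\le\pi<\tau r_2^{-\eta'},\\[2pt] 0,&\pi<\tau r_2^{\eta'}.\end{cases}$$
The sum is finite. It vanishes at the other nodes, and its value at $\xi_0$ lies in $[0,1]$.

If $F$ is smooth and supported in a fixed ball, Fourier inversion gives
$$\|F(a_1/r_1,\dots,a_\ell/r_\ell)\|_*\le C\|\widehat F\|_1\le C\|F\|_{C^{d\ell+1}},$$
because each exponential factors over the points. Apply this to the coefficients in powers of $u-\xi_0$. Passing to powers of $u$ costs only a constant. The coefficients of $\mathcal L_{\mathbf r}$ thus have norm at most $C/\pi$ in the first case. In the second case, their norm is at most
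$$Cr_2^{-\eta(d\ell+2)}\,r_2/\pi=Cr_2^{1/2}/\pi .$$

Almost surely, $\mathcal L(\xi_0)\ne1$ requires $\vartheta_{\mathbf r}\ne0$ for some $\mathbf r$ in the third case, or for some $\mathbf r$ in the second case with $\mathsf g<r_2^\eta$. The last condition puts $a_2$ within angle $Cr_2^{\eta/2}$ of $\pm a_1$. It therefore improves (3.6) by a factor $Cr_2^{\eta/2}$.

Fix the ordering and $r_2,\dots,r_\ell$. The sums over $r_1$ are geometric. The norms total at most $Cr_2^{\eta'}/\tau$, and the probabilities total at most $Cr_2^{\eta'}\tau^{d+1}$. Given $r_2$, there are at most $(1+\log_2(1/r_2))^\ell$ choices of the remaining scales. Both sums over $r_2$ therefore converge. □

The next result uses the freedom to give each input its own distribution. It lets a prior imitate coefficients that were adjusted after the inputs were drawn.

**Proposition 3.4.** *Fix integers $\ell$ and $p$. Let $x_t\sim\nu_t$, let $\zeta_j$ be uniform on $[-1,1]^p$, and let $\epsilon_j$ be uniform signs, all independent and finite in number. Let $v_j=v_j(x,\zeta_j,\epsilon_j)\in\mathbb R^p$ depend on $x$ only through $(x_t)_{t\in\mathcal N_j}$. Assume that $1\le|\mathcal N_j|\le\ell$ and that each $t$ lies in at most $\ell$ of these sets.*

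*Suppose that the coordinates of $v_j$ have $\|\cdot\|_*\le c(\ell,p)$, uniformly in $\zeta_j$ and $\epsilon_j$. Then there is a prior on coefficients $\zeta_j^*\in[-1,1]^p$ and laws $\nu_t/2\le\rho_t\le2\nu_t$ with the following property. If the inputs are drawn independently from the $\rho_t$, their unconditional law is $\bigotimes_t\nu_t$, and*
$$\mathbb E[\Phi(\zeta^*)\mid x]=\mathbb E[\Phi(\zeta+v)\mid x]$$
*for every polynomial $\Phi$ of degree at most $2\ell$ in each $\zeta_j$.*

**Proof.** Let $E_0=1,E_1,\dots$ be an orthonormal basis of the polynomials of degree at most $2\ell$ under the uniform law on $[-1,1]^p$. Define
$$F_j(u,x)=\sum_iE_i(u)\,\mathbb E[E_i(\zeta_j+v_j)\mid x].$$
For $i\ge1$ we have $\mathbb EE_i(\zeta_j)=0$. Expanding in powers of $v_j$ shows that $\|F_j(u,\cdot)-1\|_*\le Cc(\ell,p)$. So $F_j(\cdot,x)$ is a probability density, and its moments up to degree $2\ell$ are those of $\zeta_j+v_j$.

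Give $(\zeta^*,x)$ the density $\prod_jF_j(\zeta_j^*,x)$ with respect to the original product law. It has the required marginal and conditional moments. It remains to show that it arises from a prior.

Choose $\eta\in(0,1)$ with $\{(1+\eta)/(1-\eta)\}^\ell\le2$. If $|u_t|\le1$ and the signs $s_t$ are uniform subject to $\prod_ts_t=\pm1$, then
$$\mathbb E\prod_{t\in\mathcal N_j}(1+\eta s_tu_t)=1\pm\eta^{|\mathcal N_j|}\prod_{t\in\mathcal N_j}u_t .$$
Hence, if $Cc(\ell,p)<\eta^\ell$, each $F_j(u,\cdot)$ is a mixture of products of functions with values in $[1-\eta,1+\eta]$. The mixture is measurable in $u$, since $F_j$ is a finite sum.

Multiplying over $j$ writes the joint density as a mixture of products $\prod_tb_t(x_t)$, with $(1-\eta)^\ell\le b_t\le(1+\eta)^\ell$. Put $d\rho_t=b_t\,d\nu_t/\int b_t\,d\nu_t$, and absorb the normalizing constants into the mixing measure. The resulting measure has mass one and is the required prior. □

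We can now prove the main result.

**Theorem 3.5.** *Let $c_0\le3^{-n}/2$, and let $\lambda$ be sufficiently small in terms of $n$, $\beta$ and $L$. Over all independent inputs that cover $X$, and all response laws in the respective problems,*
$$\inf_{\widehat\Pi}\sup\mathbb E\|\widehat\Pi-\Pi_f\|\asymp T^{-\min\left\{\frac12,\ \frac{\beta(k+1)+k}{k(k+3)}\right\}},$$
$$\inf_{\widehat\sigma^2}\sup\mathbb E|\widehat\sigma^2-\sigma^2|\asymp T^{-\min\left\{\frac12,\ \frac{2(\beta(n+1)+n)}{n(n+5)}\right\}}.$$
*The lower bounds use only inputs whose average density is at most $2$.*

**Proof.** The upper bounds are Theorem 3.2(a). For each lower bound, it suffices by Le Cam's method to construct two priors with separated parameter values whose data laws have Kullback–Leibler divergence at most $1/2$.

*Inputs and perturbations.* Let $d=k$ for the span and $d=n$ for the variance. Write $z$ for the first $d$ coordinates of $x$, and put $H=3T^{-1/d}$. Choose exactly $T$ cells $HQ_t$ whose union contains $[-1,1]^d$ and lies in $[-2,2]^d$, using intervals if $d=1$. We index the observations by these cells. Let $\nu_t$ be uniform on $HQ_t\times[-1,1]^{n-d}$. Any laws with $\nu_t/2\le\rho_t\le2\nu_t$ satisfy (2.1) and have average density at most $2$.

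Fix a smooth, compactly supported $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $Q_0$, and an integer $\varrho\ge d/(\beta-1)$. For each chosen cell $j$, let $\mathcal N_j$ consist of the chosen cells $t$ for which $Q_t$ is within distance one of $j+\operatorname{supp}\psi$. The sizes and overlaps of these sets are bounded by a constant $\ell$.

Let $P_u$ be the polynomial of degree less than $\ell$ with coefficient vector $u$. With $A=c_1H^\beta$, define
$$G_j(z;u)=A\,(\psi^\varrho P_u)(z/H-j),\qquad G(z;\zeta)=\sum_jG_j(z;\zeta_j).$$
For bounded coefficients, $\|G\|_{C^\beta}\le Cc_1$ and $|\nabla G|\le CH^{\beta-1}$.

When $d\ge2$, let $\mathcal L_{j,t}$ be given by Lemma 3.3 for the nodes $z_s/H-j$, $s\in\mathcal N_j$, with $t$ distinguished. Write $\omega_{j,t}$ for its value at that node. Only finitely many configurations of cells occur, so the constants are uniform.

*The span.* Let $w$ be coordinate $k+1$ of $x$, and let the responses take the values $\pm1$. Let $g_0$ be $c_1$ times a fixed smooth, compactly supported function that equals $z^1+\sum_{i=2}^k(z^i)^2$ on $[-3,3]^k$. We compare
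$$f_0(x)=(g_0+G)(z)\qquad\text{and}\qquad f_\theta(x)=(g_0+G)(z+\theta we_1),$$
where $\theta\to0$. For small $c_1$ and $\lambda\le c_1^2/2$, both belong to the model and are bounded by $1/2$. Their spans do not depend on $\zeta$, and they are at distance $\theta/\sqrt{1+\theta^2}$.

Taking $G=0$, $\rho_t=\nu_t$ and $\theta=cT^{-1/2}$ gives the lower bound $cT^{-1/2}$. Now suppose that $k>2\beta$, and put
$$\tau=T^{-(1-2\beta/k)/(k+3)},\qquad \theta=c_2\tau A\asymp\delta_T(k+1).$$
The first prior uses $f_\theta$, independent uniform coefficients $\zeta_j$, and $\rho_t=\nu_t$.

To construct the second, write $f_\theta(x_t)-f_0(x_t)=\sum_jD_{j,t}$, where
$$D_{j,t}=G_j(z_t+\theta w_te_1;\zeta_j)-G_j(z_t;\zeta_j)+c_1\theta w_t\mathbf 1\{j=t\}.$$
We have $|D_{j,t}|\le C\theta$, and $D_{j,t}=0$ unless $t\in\mathcal N_j$. Put $\psi_{j,t}=\psi(z_t/H-j)$, and note that $\theta/H\le H^{\beta-1}$. There are two cases.

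* If $\psi_{j,t}\ge H^{\beta-1}$, set $h_{j,t}=D_{j,t}/(A\psi_{j,t}^\varrho)$. Along the displacement, $\psi$ stays below $C\psi_{j,t}$. Since $\psi_{t,t}=1$, we get
$$|h_{j,t}|\le C\theta/(H\psi_{j,t})+\theta/A\le Cc_2\tau .$$
* Otherwise, set $h_{j,t}=0$. Then $j\ne t$ and $|D_{j,t}|\le CH^{\varrho(\beta-1)}\le C/T$.

Let $v_j$ be the coefficient vector of $\sum_{t\in\mathcal N_j}h_{j,t}\mathcal L_{j,t}$. For fixed $\zeta_j$, the factor $h_{j,t}$ depends on $x_t$ alone. Hence the coordinates of $v_j$ have $\|\cdot\|_*\le Cc_2$. For small $c_2$, Proposition 3.4 supplies a prior on $\zeta^*$ and $(\rho_t)$. The second prior uses these together with $f_0$.

Given the inputs, the likelihood $\prod_t(1+y_tf_0(x_t))/2$ has degree at most $\ell$ in each coefficient vector. The data law of the second prior can therefore be generated by drawing $(x,\zeta)$ as under the first prior, and then using the means $g_0(z_t)+G(z_t;\zeta+v)$.

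Now $G_j(z_t;v_j)$ equals $\omega_{j,t}D_{j,t}$ in the first case above, and zero in the second. So these means differ from $f_\theta(x_t)$ by at most
$$C\theta\sum_{j:\,t\in\mathcal N_j}\mathbf 1\{\omega_{j,t}\ne1\}+C/T .$$
By data processing and Lemma 3.3, the divergence between the two data laws is at most
$$CT\theta^2\tau^{k+1}+C/T\le Cc_2^2+C/T .$$
This is below $1/2$ for small $c_2$.

*The variance.* As in [1], let $y\in\{-1,0,1\}$ with
$$\mathbb P\{y=\pm1\mid x\}=\tfrac12\big(\sigma^2+f(x)^2\pm f(x)\big).$$
This law has mean $f(x)$ and variance $\sigma^2$. Its three probabilities are bounded below when $f$ is small and $\sigma^2$ is near $1/2$. Taking $f=0$ gives the lower bound $cT^{-1/2}$. For $n>4\beta$, put
$$\tau=T^{-(1-4\beta/n)/(n+5)},\qquad\theta=c_2\tau A,\qquad\text{so that}\quad\theta^2\asymp\varepsilon_T(n+1).$$

The first prior has $f=G(\cdot;\zeta)$, $\rho_t=\nu_t$ and $\sigma^2=1/2+\theta^2$. The second has $f=G(\cdot;\zeta^*)$ and $\sigma^2=1/2$. It is given by Proposition 3.4, with $v_j$ the coefficient vector of $c_2\tau\epsilon_j\mathcal L_{j,j}$.

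The likelihood now has degree at most $2\ell$ in each coefficient vector. Thus the second data law is generated by the means
$$G(x_t;\zeta+v)=G(x_t;\zeta)+\theta\epsilon_t\omega_{t,t}.$$
Averaging over the independent signs $\epsilon_t$ gives the three-valued law with mean $G(x_t;\zeta)$ and variance $1/2+\theta^2\omega_{t,t}^2$. This agrees with the first prior whenever $\omega_{t,t}=1$. The divergence is therefore at most $CT\theta^4\tau^{n+1}\le Cc_2^4$, which is below $1/2$ for small $c_2$. □

The same rate is the threshold for selecting variables by the size of their partial derivatives.

**Corollary 3.6.** *In the span problem of Theorem 3.5, suppose that every nonzero partial derivative has $L^2(X)$ norm at least $\delta$. If $\delta\ge C\delta_T(k+1)$, the relevant variables can be recovered exactly with probability at least $0.9$. If $\delta\le c\delta_T(k+1)$, no procedure can guarantee this.*

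**Proof.** We have $\Pi_fe_i=0$ when $\partial_if=0$, and $\|\partial_if\|_{L^2(X)}\le C|\Pi_fe_i|$ in general. By Theorem 3.2 and Markov's inequality, it suffices to threshold $|\widehat\Pi e_i|$.

Conversely, $\partial_{k+1}f_0=0$ in the preceding proof, while $\partial_{k+1}f_\theta\ge c_1\theta/2$ on $X$. The first $k$ partial derivatives have norms bounded below. By Pinsker's inequality, the two data laws are within $1/2$ in total variation. So every procedure succeeds with probability at most $3/4$ under one of the priors. □

## 4. Conclusions

Coverage by the average input distribution is enough to learn the gradient span and select variables at the parametric rate when $k\le2\beta$. For $k>2\beta$, nonidentical data are strictly harder than identical data. The exponent falls short of the attainable i.i.d. exponent $(\beta+1)/(k+2)$ by exactly
$$\frac{k-2\beta}{k(k+2)(k+3)}.$$
The worst case is stratified sampling with one observation per cell, and dependence among the inputs does not lower the exponent further. The noise variance behaves in the same way when $n>4\beta$.

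Our estimators take $\beta$, $k$ and the model constants as known, and the ambient dimension is fixed. We have not decided whether the factor $\sqrt{\log T}$ in Theorem 3.2(c) is necessary. The results also do not cover inputs chosen in response to earlier outputs.
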